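# Seed Recovery with Unknown Conformity: A Constant-Factor Approximation in the Maximum Norm on Every Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Friedkin-Johnsen model, the opinions expressed in a social network are determined by the innate opinions and conformity parameters of its users. Given one snapshot of all expressed opinions, seed recovery asks for $k$ users, with unrestricted innate opinions, who best reproduce the snapshot when everybody else is neutral. This is sparse regression over a dictionary that can be arbitrarily ill-conditioned and that depends on hidden parameters. We give a deterministic polynomial-time algorithm that uses at most $k$ seeds and whose largest error over all users is within a (large) absolute constant factor of the optimum. It works on every weighted directed network, even if each conformity parameter is only known to lie in a given closed subinterval of $(0,1]$. With $O(k/\delta)$ seeds the factor drops to $2+\delta$, and to $1+\delta$ when conformities are known. The latter trade-off is optimal up to constants unless P = NP. For the $\ell_p$ error, including least squares, we obtain the factor $O(n^{1/p})$ on $n$ users and show that improving the exponent is NP-hard.

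## 1. INTRODUCTION

An opinion that is widespread in a social network may have arisen in many places at once, or it may have been planted in a few accounts and spread from there. Telling the two apart matters for auditing marketing campaigns and for detecting manipulation. Often the only evidence is a noisy record of what each user currently says.

Das, Gollapudi, Khan and Paes Leme [8] formalized this task in the model of Friedkin and Johnsen [15], where the expressed opinions are a linear image $\mathbf Fz$ of the innate opinions $z$. Their SeedRecovery problem asks for a $k$-sparse $z$ minimizing $\|y-\mathbf Fz\|_2^2$, where $y$ is the snapshot. The matrix $\mathbf F$ depends on a hidden conformity parameter $\alpha_i$ for each user. They therefore first estimate these parameters, a step they call ConformityExtraction, and then select seeds greedily. On regular undirected graphs with a common known conformity $\alpha$, they prove that the greedy choice attains a $1-e^{-\alpha^2/4}$ fraction of the best possible $R^2$.

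Such a guarantee allows a large residual even when $k$ seeds explain the snapshot almost perfectly. It also degrades as $\alpha\to0$, which is the regime in which a few seeds can reach many users. In that regime the columns of $\mathbf F$ can be nearly parallel, and the usual hypotheses of compressed sensing fail. Moreover, one snapshot does not determine the conformities, so $\mathbf F$ itself is uncertain. This leads to the question we study: *Can the best explanation of a snapshot by $k$ seeds be approximated efficiently on an arbitrary network, without knowing the conformities?*

We show that it can, within a constant factor, if an explanation is judged by its largest error over all users. The algorithm rests on two ideas:

- *a maximum principle*: if our current seeds fit much worse than the optimal ones, then a random walk from the worst-fitted user is likely to meet an optimal seed before it meets one of ours.
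- *interception*: for any weighting of the users, a few nodes stop the walk from every starting point before it has visited much weight in expectation.

Reweighting combines these into a solution with $O(k)$ seeds. To get down to $k$, we show that one can always either discard a third of the undecided seeds or isolate a region that must contain an optimal seed.

### Contributions of this study

Throughout, the network and all $n$ expressed opinions are given. As in [8], a seed may have any real innate opinion.

- Our main result (Theorem 2) is a deterministic polynomial-time algorithm that chooses at most $k$ seeds, and conformities from prescribed intervals, with maximum error at most $C$ times the optimum. Here $C$ is an absolute constant. Our proof gives $C<3\cdot10^{11}$, so this is a result about approximability and not a practical bound.
- With $O(k/\delta)$ seeds we obtain the factor $2+\delta$. For known conformities and neutral non-seeds we obtain $1+\delta$ (Theorem 1). Unless P = NP, the factor $1+\delta$ requires $\Omega(k/\delta)$ seeds, and no constant factor below $2$ is possible with $k$ seeds (Theorem 3).
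- We determine the approximability exponent of the $\ell_p$ error for each finite $p\ge 1$ (Corollary 1 and Theorem 4). In particular, the squared error of [8] can be approximated within $O(n)$, and is NP-hard to approximate within $n^{1-\xi}$ for every fixed $\xi>0$.

## 2. RELATED WORK

The closest work is [8], whose analysis applies the spectral bound of Das and Kempe [9] for Forward Regression. That bound, like the guarantees for $\ell_1$ relaxation [5], needs small sets of columns to be well-conditioned. For general dictionaries the residual has no multiplicative approximation unless P = NP [10], and hardness persists when many extra columns are allowed [14]. The argument of [10] does not apply here: $\mathbf F$ is invertible, so zero error is easy to recognize. For known conformities, keeping the $k$ largest entries of $\mathbf F^{-1}y$ in absolute value gives the factor $2/\min_i\alpha_i$ in the maximum norm. We know of no earlier factor that is independent of both the network and the conformities.

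Sparse sources have also been recovered under geometric hypotheses. Bodmann and May [3] treat heat kernels on graphs, for separated sources and short times. Elvetun and Nielsen [12] treat well-separated sources of the potential equation. Kelner et al. [19] solve ill-conditioned sparse regression for Gaussian designs whose dependency graph has low treewidth. Trend filtering on graphs [23] includes an $\ell_1$ penalty on the Laplacian of the signal, which is a convex surrogate for the number of seeds. Fan and Guan [13] approximate an $\ell_0$ objective on general graphs, for signals that are piecewise constant.

For uncertain Friedkin-Johnsen parameters, Xing et al. [24] test consistency with binary trajectories by discretizing the parameters and using an SMT solver. Absorbing random walks have been used to select nodes for opinion maximization [16] and for centrality [21]. Those objectives are submodular or supermodular. Ours lacks this structure, since seeds of opposite signs can cancel.

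We borrow several techniques. The reweighting scheme is that of Clarkson [7] and of Brönnimann and Goodrich [4]. Repairing a sample where it fails is in the spirit of Chazelle and Friedman [6]. The coloring step in Lemma 9 is an algorithmic form of the argument for majority colorings of digraphs [17, 20]. Guessing the optimum and packing disjoint regions follows Hochbaum and Shmoys [18]. The defect of Section 4 is a nonlinear version of the Snell envelope [22].

## 3. OPINION MODEL

The users are $V=\{1,\dots,n\}$, and influence is described by an arbitrary row-stochastic matrix $\mathbf P$. For an unweighted graph, row $i$ is uniform on the neighbors of $i$. Given conformity parameters $\alpha\in(0,1]^n$ and innate opinions $z\in\mathbb R^n$, the equilibrium $x=\mathbf F_\alpha z$ is the unique solution of

$$x_i=\alpha_iz_i+(1-\alpha_i)(\mathbf Px)_i,\qquad i\in V. \tag{1}$$

An *instance* consists of $\mathbf P$, a snapshot $y$, a budget $k$, and two closed bounded intervals for each user:

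- a range $I_i=[\underline\alpha_i,\overline\alpha_i]\subseteq(0,1]$ for her conformity;
- a range $J_i$ of innate opinions that count as ordinary.

All data are rational, and running times are measured in their bit length. In particular, $\underline\alpha_i$ may be exponentially small.

An *explanation* is a pair $(\alpha,z)$ with $\alpha_i\in I_i$ for all $i$. Its *seeds* are the users with $z_i\notin J_i$. We write $\mathrm{opt}_{k,p}$ for the minimum of $\|y-\mathbf F_\alpha z\|_p$ over explanations with at most $k$ seeds. The minimum is attained, because those of bounded error form a compact set. Unless another norm is named, *error* refers to $p=\infty$.

An instance is *standard* if every $I_i$ is a single point and every $J_i=\{0\}$. The objective of [8] is $\mathrm{opt}_{k,2}^2$ on standard instances.

We use one random walk throughout. At node $i$ it dies with probability $\underline\alpha_i$, and otherwise it moves according to row $i$ of $\mathbf P$. Let $\tau_T\ge0$ be the first time it is in the set $T$, with $\tau_T=\infty$ if it dies first. Let $\mathbf H_T(v,t)$ be the probability that the walk from $v$ reaches $T$ and first does so at $t$. The matrix $\mathbf H_T$ is nonnegative, with row sums at most $1$. The vector $h=\mathbf H_Tf$ is the unique solution of

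$$h_i=f_i\quad(i\in T),\qquad h_i=(1-\underline\alpha_i)(\mathbf Ph)_i\quad(i\notin T). \tag{2}$$

We also set $\boldsymbol\Pi_T(v,s)=\Pr_v[\tau_s<\tau_T]$. This is $0$ for $s\in T$ and equals $\mathbf H_{T\cup\{s\}}(v,s)$ otherwise. It is computable in polynomial time and does not increase as $T$ grows. For a set $S$ and a probability vector $\nu$, write

$$\boldsymbol\Pi_T(v,S)=\sum_{s\in S}\boldsymbol\Pi_T(v,s),\qquad \boldsymbol\Pi_T(\nu,S)=\sum_v\nu_v\,\boldsymbol\Pi_T(v,S).$$

If $f$ vanishes on $T$, only walks that reach $S$ before $T$ contribute to $\mathbf H_{S\cup T}f$. Hence for such $f$,

$$|(\mathbf H_{S\cup T}f)(v)|\le\|f\|_\infty\,\boldsymbol\Pi_T(v,S). \tag{3}$$

Inequalities between vectors are coordinatewise.

## 4. CONFORMITY EXTRACTION

Suppose first that a set $T$ of permitted seeds is given. Fitting $\alpha$ and $z$ is still a nonconvex problem, because (1) contains products of unknowns. In this section we introduce a computable quantity that determines the best error within a factor of $2$, and we show how to extract conformities that achieve it.

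### 4.1 The Defect of a Seed Set

A *response* of user $i$ is an affine function $m\mapsto a\zeta+(1-a)m$ with $a\in I_i$ and $\zeta\in J_i$. A convex combination of two responses is a response: its $a$ is the same combination of their values of $a$, and its $\zeta$ is a weighted mean of their values of $\zeta$.

Let $\underline\phi_i$ and $\overline\phi_i$ be the pointwise minimum and maximum of the responses. Both are nondecreasing, $(1-\underline\alpha_i)$-Lipschitz, and piecewise linear with at most one breakpoint. For $w\in\mathbb R$ define

$$g_i^+(w)=\max\{0,\ \underline\phi_i((\mathbf Py)_i+w)-y_i\},\qquad g_i^-(w)=\max\{0,\ y_i-\overline\phi_i((\mathbf Py)_i-w)\}.$$

Thus $g_i^+(w)$ is the amount by which a non-seed must overshoot the snapshot if her neighbors overshoot it by $w$ on average. The functions $g_i^\pm$ are nonnegative, nondecreasing and $(1-\underline\alpha_i)$-Lipschitz, and each has at most two breakpoints.

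For either sign, define $\Gamma_T^\pm:\mathbb R^n\to\mathbb R^n$ by

$$\Gamma_T^\pm(w)_i=0\quad(i\in T),\qquad \Gamma_T^\pm(w)_i=g_i^\pm((\mathbf Pw)_i)\quad(i\notin T).$$

This map is monotone and is a contraction in the maximum norm. Let $u_T^\pm\ge0$ be its fixed point. Iterating the map from $w$ gives the comparison rules

$$w\le\Gamma_T^\pm(w)\ \Rightarrow\ w\le u_T^\pm,\qquad\quad w\ge\Gamma_T^\pm(w)\ \Rightarrow\ w\ge u_T^\pm. \tag{4}$$

The *defect* of $T$ is the vector $u_T=\max\{u_T^+,u_T^-\}$, which vanishes on $T$. We put $\Delta(T)=\|u_T\|_\infty$.

### 4.2 Analysis

LEMMA 1. *The vectors $u_T^\pm$ can be computed exactly in polynomial time.*

PROOF. Fix a sign and write $\Gamma$ for the map. For $s\in[0,1]$, let $w(s)$ be the unique solution of
$$w=\Gamma(w)-(1-s)\Gamma(0).$$
Then $w(0)=0$, and $w(1)$ is the desired vector. The path is continuous. It is nondecreasing by the comparison argument, since $\Gamma(0)\ge0$.

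Each $(\mathbf Pw(s))_i$ therefore passes each breakpoint of $g_i$ at most once, and the path has at most $2n+1$ linear segments. To follow a segment, replace each $g_i$ by its affine piece immediately to the right of the current argument. Solve the resulting nonsingular linear system with parameter $s$, and advance to the next breakpoint. The coefficients of each system come directly from the input, so all numbers have polynomial length. □

The next inequality is the maximum principle on which our seed selection rests.

LEMMA 2. *For all $A,T\subseteq V$,*
$$u_A\le u_T+\mathbf H_Tu_A.$$
*In particular, $u_A\le u_T$ whenever $T\subseteq A$.*

PROOF. Fix a sign, and let $h=\mathbf H_Tu_A^\pm\ge0$ and $w=u_A^\pm-h$. On $T$ we have $w=0$. Every user satisfies $u_A^\pm(i)\le g_i^\pm((\mathbf Pu_A^\pm)_i)$, including the users in $A$, because $g_i^\pm\ge0$. For $i\notin T$, the Lipschitz bound and (2) now give
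$$u_A^\pm(i)\le g_i^\pm((\mathbf Pw)_i)+(1-\underline\alpha_i)(\mathbf Ph)_i=g_i^\pm((\mathbf Pw)_i)+h_i.$$
So $w\le\Gamma_T^\pm(w)$. By (4), $u_A^\pm\le u_T^\pm+h\le u_T+\mathbf H_Tu_A$. Take the maximum over the two signs. If $T\subseteq A$, then $\mathbf H_Tu_A=0$. □

LEMMA 3. *(a) If an explanation has error $\eta$ and all its seeds lie in $S$, then $\Delta(S)\le2\eta$.*

*(b) Given $T$, one can compute in polynomial time an explanation with all seeds in $T$ and error at most $\Delta(T)$.*

PROOF. (a) Let $x$ be the equilibrium and $w=x-y+\eta\mathbf 1$, so that $0\le w\le2\eta\mathbf 1$. For $i\notin S$,
$$\underline\phi_i((\mathbf Py)_i+(\mathbf Pw)_i)=\underline\phi_i((\mathbf Px)_i+\eta)\le x_i+\eta=y_i+w_i.$$
Hence $\Gamma_S^+(w)\le w$, and (4) gives $u_S^+\le w$. The same argument with $w=y-x+\eta\mathbf 1$ bounds $u_S^-$.

(b) Let $x^+=y+u_T^+$ and $x^-=y-u_T^-$, and put $m^\pm=\mathbf Px^\pm$. For $i\notin T$, choose a response $r_i$ that is smallest at $m_i^+$ and a response $r_i'$ that is largest at $m_i^-$. The fixed point equations give
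$$r_i(m_i^+)\le x_i^+,\qquad r_i'(m_i^-)\ge x_i^-.$$
By their choice, $r_i\le r_i'$ at both $m_i^-$ and $m_i^+$. Since they are affine, this holds on the whole interval between. Consider the linear constraints
$$x^-\le x\le x^+,\qquad r_i((\mathbf Px)_i)\le x_i\le r_i'((\mathbf Px)_i)\quad(i\notin T). \tag{5}$$

To see that they are feasible, map each $x$ in the box $[x^-,x^+]$ to a vector $\tilde x$ as follows. On $T$, let $\tilde x_i=y_i$. Off $T$, let $\tilde x_i$ be the point of $[r_i((\mathbf Px)_i),\,r_i'((\mathbf Px)_i)]$ nearest to $y_i$. Then $\tilde x_i\le\max\{y_i,r_i(m_i^+)\}\le x_i^+$, and symmetrically $\tilde x_i\ge x_i^-$. The map is continuous and sends the box into itself. By Brouwer's theorem it has a fixed point, and this point satisfies (5).

Find a solution $x$ of (5) by linear programming. For $i\notin T$, some convex combination of $r_i$ and $r_i'$ takes the value $x_i$ at $(\mathbf Px)_i$. This response supplies $\alpha_i\in I_i$ and $z_i\in J_i$. For $i\in T$, take $\alpha_i=\overline\alpha_i$ and solve (1) for $z_i$. Then $x=\mathbf F_\alpha z$ and $\|x-y\|_\infty\le\Delta(T)$. □

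## 5. SEED RECOVERY

By Lemma 3, it remains to find a small set with a small defect. We first develop a tool about random walks. We use it to find $O(k)$ seeds, and then reduce their number to $k$. All algorithms are deterministic. The parameters $\theta,\gamma,\delta$ below are rational, and running times may depend polynomially on their reciprocals.

### 5.1 Intercepting Random Walks

For weights $q\ge0$, the number $(\boldsymbol\Pi_Tq)(v)$ is the expected total weight of the distinct nodes that the walk from $v$ visits before $T$. We make it small on average, and then for every $v$.

LEMMA 4. *Given $q\ge0$ of total weight $w$ and an integer $m\ge0$, one can find in polynomial time a set $T$ with $|T|\le m$ and $q^\top\boldsymbol\Pi_Tq\le2w^2/(m+2)$.*

PROOF. The case $w=0$ is trivial, so scale to $w=1$. Start the walk from the distribution $q$. Let $Z_T=\sum_sq_s\mathbf 1[\tau_s<\tau_T]$ and $\psi(T)=\mathbb E Z_T=q^\top\boldsymbol\Pi_Tq$. On every trajectory,
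$$\sum_tq_t\,(Z_T-Z_{T\cup\{t\}})=\sum_{t,s}q_tq_s\,\mathbf 1[\tau_t\le\tau_s<\tau_T]\ \ge\ \tfrac12Z_T^2.$$
By Jensen's inequality, adding the best node lowers $\psi$ by at least $\psi^2/2$. Start from $\psi(\emptyset)\le1$ and add nodes greedily. Since $\psi-\psi^2/2$ is increasing on $[0,1]$, induction gives $\psi\le2/(m+2)$ after $m$ steps. □

LEMMA 5. *Given a probability vector $q$ and $\theta\in(0,1]$, one can find in polynomial time a set $T$ with $|T|\le32/\theta$ and $\|\boldsymbol\Pi_Tq\|_\infty\le\theta$.*

PROOF. Let $L=\lceil\log_2(1/\theta)\rceil$, $\theta_j=\theta2^{-j-1}$ and $q^0=q$. For $j=0,\dots,L-1$, suppose that $q^j$ has total weight $w_j\le4^{-j}$. Lemma 4 with $m=\lfloor8w_j/\theta_j\rfloor$ gives a set $T_j$ such that
$$(q^j)^\top\boldsymbol\Pi_{T_j}q^j\le w_j\theta_j/4.$$
Let $Y_j=\{v:(\boldsymbol\Pi_{T_j}q^j)(v)\le\theta_j\}$, and obtain $q^{j+1}$ from $q^j$ by setting the weights on $Y_j$ to zero. Markov's inequality gives $w_{j+1}\le w_j/4$.

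Let $T=\bigcup_jT_j$. Then $|T|\le\sum_j16\cdot2^{-j}/\theta\le32/\theta$.

Consider a walk from any node, stopped at $T$. Before it enters $Y_j$, it visits only nodes at which $q^j=q^{j+1}$. Suppose it enters $Y_j$. By the strong Markov property and $T_j\subseteq T$, the nodes it visits from that moment until it is stopped have expected $q^j$-weight at most $\theta_j$. Therefore
$$\|\boldsymbol\Pi_Tq^j\|_\infty\le\|\boldsymbol\Pi_Tq^{j+1}\|_\infty+\theta_j.$$
Finally, $\|\boldsymbol\Pi_Tq^L\|_\infty\le4^{-L}\le\theta2^{-L}$. Adding these inequalities gives $\|\boldsymbol\Pi_Tq\|_\infty\le\theta$. □

We would like to apply Lemma 5 with $q$ uniform on the optimal seeds. Reweighting achieves nearly the same effect without knowing them.

LEMMA 6. *Let $k\ge0$ and $\gamma\in(0,1]$. Suppose a polynomial-time rule assigns a probability vector $\nu_T$ to each set $T$. Then one can compute in polynomial time a list of sets, each of size at most $64k/\gamma$, with the following property. For every $S$ with $|S|\le k$, some $T$ in the list satisfies $\boldsymbol\Pi_T(\nu_T,S)\le\gamma$.*

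PROOF. If $k=0$, list the empty set. Otherwise let $\theta=\gamma/(2k)$, and start with weights $\omega_s=1$. In each round, apply Lemma 5 to the normalized weights and list the resulting set $T$. Then multiply each $\omega_s$ by $1+a_s$, where $a_s=\boldsymbol\Pi_T(\nu_T,\{s\})\in[0,1]$. Run $N=6\lceil k/\gamma\rceil\lceil\log_2 n\rceil+1$ rounds. The weights are products of polynomially many rationals of polynomial length.

By Lemma 5, each round multiplies the total weight by at most $1+\theta$. Suppose that $\sum_{s\in S}a_s>\gamma$ in every round. Since $1+a\ge2^a$ on $[0,1]$, the final weights satisfy
$$2^{\gamma N}\le\prod_{s\in S}\omega_s\le(ne^{\theta N})^k=n^ke^{\gamma N/2}.$$
As $\ln2-\frac12>\frac16$, this forces $N\le6k\ln n/\gamma$, a contradiction. □

### 5.2 Recovery with $O(k)$ Seeds

For later use, we allow a set $B$ of seeds that are not charged to the budget.

LEMMA 7. *Given $B\subseteq V$, an integer $j\ge0$ and $\gamma\in(0,1)$, one can find in polynomial time a set $T$ with $|T|\le64j/\gamma$ such that*
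$$\Delta(B\cup T)\le\frac{\Delta(S)}{1-\gamma}\qquad\text{for every $S$ with }|S\setminus B|\le j.$$

PROOF. Apply Lemma 6 with budget $j$, where $\nu_T$ is the point mass at a maximizer of $u_{B\cup T}$. Return the listed set that minimizes $\Delta(B\cup T)$.

Given $S$, some listed $T$ and its maximizer $v$ satisfy $\boldsymbol\Pi_T(v,S\setminus B)\le\gamma$. For $A=B\cup T$, this implies $\boldsymbol\Pi_A(v,S)\le\gamma$. By Lemma 2 and (3),
$$\Delta(A)=u_A(v)\le u_{S\cup A}(v)+(\mathbf H_{S\cup A}u_A)(v)\le\Delta(S)+\gamma\,\Delta(A).\qquad\square$$

THEOREM 1. *Let $\delta\in(0,1]$. For each of the following guarantees, a polynomial-time algorithm finds an explanation with at most $384k/\delta$ seeds whose equilibrium $\hat x$ satisfies it.*

*(a) On every instance, $\|y-\hat x\|_\infty\le(2+\delta)\,\mathrm{opt}_{k,\infty}$.*

*(b) On standard instances, $\|y-\hat x\|_\infty\le(1+\delta)\,\mathrm{opt}_{k,\infty}$.*

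*(c) On standard instances, $\|y-\hat x\|_2\le\|y-x\|_2+\sqrt{\delta n}\,\|x\|_\infty$ for every equilibrium $x$ with at most $k$ seeds.*

PROOF. Let $\gamma=\delta/6$. Part (a) follows from Lemma 3 and from Lemma 7 with $B=\emptyset$ and $j=k$, since $2/(1-\gamma)\le2+\delta$.

On a standard instance, (1) and (2) show that the equilibria with seeds in $T$ form the subspace $\mathcal X_T=\{x:\mathbf H_Tx=x\}$. This subspace is also the range of $\mathbf H_T$.

(b) For a set $T$, linear programming gives a point $\hat x\in\mathcal X_T$ minimizing $M=\|y-\hat x\|_\infty$. If $M>0$, it also gives a dual vector $\sigma\perp\mathcal X_T$ with $\|\sigma\|_1=1$ and $\sigma^\top y=M$. Let $\nu_T=|\sigma|$, or let $\nu_T$ be uniform if $M=0$. Apply Lemma 6 and return the best fit in the list.

Let $x$ be an optimal equilibrium, with seed set $S$ and error $\eta$. Take a listed $T$ with $\boldsymbol\Pi_T(\nu_T,S)\le\gamma$. We may assume $M>0$. The vector
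$$f=(x-\hat x)-\mathbf H_T(x-\hat x)$$
lies in $\mathcal X_{S\cup T}$, vanishes on $T$, and has $\|f\|_\infty\le2(M+\eta)$. Also $x-f\in\mathcal X_T$. By (3),
$$M-\eta\le\sigma^\top x=\sigma^\top f\le2\gamma(M+\eta).$$
Hence $M\le\eta(1+2\gamma)/(1-2\gamma)\le(1+\delta)\eta$.

(c) Apply Lemma 6 with $\nu_T$ uniform, and return the best least squares fit over the listed subspaces. Given $x$ with seed set $S$, choose $T$ as above. The vector $f=x-\mathbf H_Tx$ lies in $\mathcal X_{S\cup T}$ and vanishes on $T$. By (3),
$$\|f\|_2^2\le\|f\|_\infty\|f\|_1\le\gamma n\|f\|_\infty^2\le4\gamma n\|x\|_\infty^2.$$
So $\mathbf H_Tx\in\mathcal X_T$ already satisfies the bound. □

### 5.3 Recovery with $k$ Seeds

Fix a number $\epsilon\ge0$, which is our guess for the smallest value of $\Delta(S)$ with $|S|\le k$. For a set $W$ and $t\in W$, define
$$\ell_W(t)=u_{W\setminus\{t\}}(t),\qquad R_W(t)=\{v:\mathbf H_W(v,t)\ge\tfrac15\}.$$
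The number $\ell_W(t)$ is the defect that appears at $t$ when $t$ alone is dropped. We call $R_W(t)$ the *cell* of $t$, and note that $R_W(t)\cap W=\{t\}$. We say that $t$ is *essential* in $W$ if
$$\ell_W(t)>\tfrac54\,(\Delta(W)+\epsilon).$$

LEMMA 8. *If $t$ is essential in $W$, then every set $S$ with $\Delta(S)\le\epsilon$ meets $R_W(t)$.*

PROOF. Let $A=W\setminus\{t\}$ and $\ell=\ell_W(t)$. Lemma 2 with $T=W$ gives
$$u_A(v)\le\Delta(W)+\ell\,\mathbf H_W(v,t)\qquad\text{for all }v.$$
If $S$ misses the cell, then $u_A\le\Delta(W)+\ell/5$ on $S$. Lemma 2 with $T=S$, evaluated at $t$, then gives $\ell\le\epsilon+\Delta(W)+\ell/5$. So $t$ is not essential. □

An inessential node can be dropped on its own at small cost. The next lemma drops many of them together.

LEMMA 9. *Suppose that no node of $D\subseteq W$ is essential in $W$. Then one can find in polynomial time a set $U\subseteq D$ with $|U|\ge|D|/3$ and*
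$$\Delta(W\setminus U)+\epsilon\le6\,(\Delta(W)+\epsilon).$$

PROOF. Assume $D\ne\emptyset$. For $t,t'\in D$, let $\mathbf Q(t,t')=\mathbf H_{W\setminus\{t\}}(t,t')$. This matrix is nonnegative, with zero diagonal and row sums at most $1$. We first find $U$ with $|U|\ge|D|/3$ and
$$\sum_{t'\in U}\mathbf Q(t,t')\le\tfrac34\qquad\text{for all }t\in U. \tag{6}$$

Let $\mu^\top=\mathbf 1^\top(\mathbf I-\frac{10}{11}\mathbf Q)^{-1}$. Then
$$\mu\ge\mathbf 1,\qquad \sum_t\mu_t\le11|D|,\qquad \mu^\top\mathbf Q\le1.1\,\mu^\top.$$
Give the ordered pair $(t,t')$ the weight $\mu_t\mathbf Q(t,t')$. The pairs involving $t$ then have total weight at most $2.1\mu_t$.

Color $D$ arbitrarily with three colors. Suppose the entries $\mathbf Q(t,t')$ with $t'$ in the class of $t$ sum to more than $3/4$. Then the monochromatic pairs involving $t$ weigh more than $0.75\mu_t$. Giving $t$ the best of the three colors makes them weigh at most $0.7\mu_t$. Each such move lowers the total monochromatic weight by at least $1/20$, so there are at most $220|D|$ moves. When no move remains, the largest class $U$ satisfies (6).

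Let $A=W\setminus U$, and let $M$ be the maximum of $u_A$ on $U$, attained at $t$. Lemma 2 with $T=W\setminus\{t\}$, together with (6), gives $M\le\ell_W(t)+\frac34M$. Since $t$ is not essential, $M\le5(\Delta(W)+\epsilon)$. Finally, Lemma 2 with $T=W$ gives $\Delta(A)\le\Delta(W)+M$. □

**The algorithm.** We maintain a set $Z$ of committed seeds and the union $B$ of their cells. Both are initially empty.

1. If $|Z|>k$, stop without output. Otherwise apply Lemma 7 with $j=k-|Z|$ and $\gamma=1/2$, and set $W=B\cup T$.
2. Repeat the following twelve times.
   - If some $t\in W\setminus B$ is essential in $W$, add $t$ to $Z$, add all of $R_W(t)$ to $B$, and go back to Step 1.
   - Otherwise apply Lemma 9 with $D=W\setminus B$, and replace $W$ by $W\setminus U$.
3. Output $A=Z\cup(W\setminus B)$.

Whole cells are treated as seeds until the last step. This is what prevents the errors of successive restarts from compounding.

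LEMMA 10. *Let $K=3\cdot6^{12}$. The algorithm runs in polynomial time, and any output has at most $k$ nodes. If some $S$ has $|S|\le k$ and $\Delta(S)\le\epsilon$, then there is an output $A$, and $\Delta(A)\le10K\epsilon$.*

PROOF. Each restart enlarges $Z$, so there are at most $k+1$ restarts. After Step 1 we have $|W\setminus B|\le128(k-|Z|)$. Since $128\,(2/3)^{12}<1$, we have $|W\setminus B|\le k-|Z|$ at Step 3. Thus $|A|\le k$.

Now suppose that $S$ exists. When a cell is created, $B\subseteq W$ and $t\notin B$, so the new cell is disjoint from all earlier ones. Each cell meets $S$ by Lemma 8. Hence $|S\setminus B|\le k-|Z|$ at all times, and the algorithm never stops in Step 1. By Lemma 7, every execution of Step 1 ends with $\Delta(W)+\epsilon\le3\epsilon$. By Lemma 9, every set $W$ that ever occurs has $\Delta(W)\le K\epsilon$.

Let $M=\Delta(A)$. A node $v\in B$ lies in a cell $R_{W'}(t)$, where $W'$ occurred earlier and $t\in Z\subseteq A$. We have $u_A(t)=0$ and $\mathbf H_{W'}(v,t)\ge1/5$. So Lemma 2 with $T=W'$ gives
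$$u_A(v)\le K\epsilon+\tfrac45M.$$
For the final $W$, the vector $u_A$ vanishes on $W\setminus B$, so this bound holds on all of $W$. Lemma 2 with $T=W$ now gives $M\le2K\epsilon+\frac45M$. □

Combining Lemmas 3 and 10, we arrive at the main result.

THEOREM 2. *There is an absolute constant $C<3\cdot10^{11}$ and a deterministic polynomial-time algorithm that, on every instance, finds an explanation $(\hat\alpha,\hat z)$ with at most $k$ seeds and*
$$\|y-\mathbf F_{\hat\alpha}\hat z\|_\infty\le C\cdot\mathrm{opt}_{k,\infty}.$$

PROOF. Let $\Delta^*=\min_{|S|\le k}\Delta(S)$. Lemma 3(a) gives $\Delta^*\le2\,\mathrm{opt}_{k,\infty}$. By Lemma 1, $\Delta^*$ is either $0$ or lies in $[2^{-b},2^b]$, where $b$ is a fixed polynomial in the input length.

Run the algorithm for $\epsilon=0$ and for every power of two in this range, and keep the output $A$ with the smallest $\Delta(A)$. One of the guesses lies in $[\Delta^*,2\Delta^*]$, so $\Delta(A)\le20K\Delta^*$. Lemma 3(b) gives the required explanation, with $C=40K$. □

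COROLLARY 1. *The same explanation has $\ell_p$ error at most $Cn^{1/p}\,\mathrm{opt}_{k,p}$, simultaneously for all $p\ge1$.*

PROOF. Use $\|f\|_\infty\le\|f\|_p\le n^{1/p}\|f\|_\infty$. □

A good fit need not identify the true parameters, because different explanations can have nearly equal equilibria. For known conformities and bounded noise, however, no estimator has much smaller worst-case error than ours, whatever its running time.

COROLLARY 2. *Fix $\mathbf P$, $\alpha$, $k$ and any norm $\|\cdot\|$ on $\mathbb R^n$. Consider all pairs $(z,y)$ with $z$ being $k$-sparse and $\|y-\mathbf F_\alpha z\|_\infty\le\eta$. Let $\mathcal E(\eta)$ be the infimum, over all estimators $\tilde z(y)$, of the worst-case value of $\|\tilde z(y)-z\|$. On every such pair, the output for the standard instance satisfies $\|\hat z-z\|\le2C\,\mathcal E(\eta)$.*

PROOF. Both $z$ and $\hat z$ are $k$-sparse, and both equilibria are within $C\eta$ of $y$. Any estimator is at distance at least $\|\hat z-z\|/2$ from one of them, so $\|\hat z-z\|\le2\mathcal E(C\eta)$. By scaling, $\mathcal E(C\eta)=C\mathcal E(\eta)$. □

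COROLLARY 3. *Suppose that we are given snapshots for several topics, with the same network and intervals. Each topic receives its own explanation, one set of $k$ users must contain all seeds, and the objective is the largest error over all topics. Then Theorem 2 holds with the same $C$, for any number of topics.*

PROOF. Define $u_T$ as the coordinatewise maximum of the defects over the topics. Lemma 2 is preserved under maxima, and Lemmas 1 and 3 apply to each topic separately. Lemmas 7–10 use only Lemma 2 and the facts that $u_T$ is computable, nonnegative and zero on $T$. □

## 6. HARDNESS OF SEED RECOVERY

All lower bounds in this section hold for standard instances on unweighted undirected graphs.

### 6.1 The Maximum Norm

We use the NP-hardness of vertex cover and the following theorem of Dinur, Guruswami, Khot and Regev [11]. For every fixed $d\ge3$ and $\xi>0$, minimum vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $d-1-\xi$.

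THEOREM 3. *Fix $\delta\in(0,1/6]$. Unless P = NP, neither of the following can always be found in polynomial time:*

*(a) an explanation with at most $k$ seeds and error at most $(2-\delta)\,\mathrm{opt}_{k,\infty}$;*

*(b) an explanation with at most $k/\delta$ seeds and error at most $(1+\delta)\,\mathrm{opt}_{k,\infty}$.*

PROOF. Take a $d$-uniform hypergraph without isolated vertices, and let the network be its vertex-edge incidence graph. Fix a rational $a\in(0,1)$ and put $c=1+2(1-a)/d$. Vertex users have $\alpha_i=1$ and $y_i=1$. Edge users have $\alpha_e=a$ and $y_e=c$.

Given a vertex cover of size at most $k$, set $z=2$ on the cover and $z=0$ elsewhere. Vertex users then express $0$ or $2$, and edge users express a value in $[c-1,2]$. So $\mathrm{opt}_{k,\infty}\le1$.

Conversely, an explanation with error below $c$ has $x_e\ne0$ for every edge $e$. By (1), either $e$ or one of its vertices is a seed. Replacing each seeded edge by one of its vertices yields a cover no larger than the seed set.

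For (a), take $d=2$ and $a<\delta$. Then $c>2-\delta$, so the algorithm would decide vertex cover.

For (b), take $d=\lceil1/\delta\rceil+2$ and $a=1/4$. Then $\delta d<3/2$, so $c>1+\delta$. Running the algorithm for every $k$ would approximate the minimum cover within $1/\delta\le d-2$, contrary to [11]. □

### 6.2 Least Squares and Other Norms

We use a gap version of set cover due to Bellare et al. [2], in the form used in [1]. For every fixed $c\ge1$, given a set system and an integer $k$, it is NP-hard to distinguish two cases:

- (i) at most $k$ pairwise disjoint sets cover all elements;
- (ii) every cover has more than $ck$ sets.

THEOREM 4. *Fix $p\in[1,\infty)$, $\xi\in(0,1/p]$ and $c\ge1$. Unless P = NP, no polynomial-time algorithm always finds an explanation with at most $ck$ seeds and $\ell_p$ error at most $n^{1/p-\xi}\,\mathrm{opt}_{k,p}$. This holds even if $\alpha_i=1/2$ for all users.*

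PROOF. We may assume that all sets are nonempty and that together they cover the $r$ elements. Add copies of singletons until every element lies in the same number $d$ of sets. This preserves both cases. Let $m$ be the resulting number of sets, and let $L=\lceil(12rm^2)^{1/\xi}\rceil\ge2m$.

The network has one user for each set and $L$ users for each element. Each copy of an element is adjacent to the $d$ sets containing it. Thus $n=m+rL\le2rL$, which is polynomial. Let $y=1$ on set users and $y=2$ on element users.

In case (i), put $z=6d$ on the sets of the disjoint cover and $z=0$ elsewhere. Equation (1) is solved by $x=2$ on element users, $x=1+3d$ on the chosen sets, and $x=1$ on the other sets. So $\mathrm{opt}_{k,p}\le3m^2$, and the algorithm's error is at most
$$3m^2n^{1/p-\xi}\le6rm^2L^{1/p-\xi}\le\tfrac12L^{1/p}.$$

In case (ii), we have $ck<m$. Suppose that an equilibrium $x$ with at most $ck$ seeds has $\|x-y\|_p\le\frac12L^{1/p}$. Some element lies in no seeded set. Each set $j$ containing it has at least $L$ neighbors, all with $y=2$. By Hölder's inequality, the mean of $x$ over these neighbors is at most $2+\frac12$. Hence $x_j\le5/4$.

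At least $L-m\ge L/2$ copies of this element are not seeds. Each of them expresses at most $5/8$ and so has error greater than $1$. It follows that $\|x-y\|_p>(L/2)^{1/p}\ge\frac12L^{1/p}$, a contradiction. The algorithm would therefore distinguish the two cases. □

## 7. CONCLUSIONS

We have shown that a constant-factor approximation for seed recovery in the maximum norm needs neither a well-conditioned Friedkin-Johnsen matrix nor a prior estimate of the conformities. Seeds and conformities can be fitted together, from one snapshot, on any given network. For finite $p$, the same algorithm attains the best possible exponent of $n$ unless P = NP.

The best constant for $k$ seeds remains open. Our bounds place it between $2$ and $3\cdot10^{11}$, and we expect it to be far below the upper bound. We have not optimized the running time or evaluated the algorithms on data. It is also open whether a constant factor is possible when the innate opinions of the seeds must lie in a bounded range.
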